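# Forcing Any Policy on a Q-Learner in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who perturbs the rewards of an $\epsilon$-greedy Q-learner can impose a policy of its choice. Existing bounds on the time this takes are exponential, either in the number $k$ of attacked states or in the depth of the environment. We remove both exponentials. If episodes end through the transition law within $H$ expected rounds, and every state is reachable in $D$ expected rounds, then any target policy can be forced in $O\big(|S|(|A|+\log k)(D+H)/(1-\epsilon)\big)$ expected rounds. For small $\epsilon$ we prove a matching worst-case lower bound. When a clock cuts episodes off, the cost remains polynomial for every $k$, whereas without resets it can be exponential. We also give an explicit perturbation size that suffices for a fast attack. For a zero-initialized learner with a constant learning rate, anything above the largest absolute reward is enough.

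## 1 Introduction

Recommenders and dialogue agents keep learning from their users after deployment, so a user who falsifies feedback takes part in their training. How dangerous this is depends on how long the falsification needs to work, and on how much of the policy it can rewrite.

Zhang, Ma, Singla and Zhu (2020) studied this question for Q-learning. Their Fast Adaptive Attack (FAA) leads the agent to the target states one at a time and locks in the desired action at each. Their main result (Theorem 5 there) states that, if perturbations are never clipped, the expected number of rounds without the target policy is at most

$$k\frac{|S||A|H}{1-\epsilon}+\frac{|A|}{1-\epsilon}\Big(\frac{|A|}{\epsilon}\Big)^kD_\epsilon, \tag{1}$$

where $D_\epsilon$ is a hitting-time diameter. For fixed $|A|$ and $\epsilon$, this is polynomial only when $k=O(\log|S|)$.

As a running example, take an $\ell\times\ell$ grid world in which the attacker wants every cell to point back toward the start. Each locked cell then obstructs travel to the others, and (1) is exponential in $|S|=\ell^2$. We show that $O(|S|^2\log|S|)$ rounds suffice when $H=|S|$.

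This paper makes three contributions.

1. We prove lower bounds for all attacks (Theorems 1 and 2). One of them shows that (1) cannot hold as stated, even for $k=1$.
2. We replace the no-clipping assumption by an explicit threshold on the perturbation size (Theorem 3).
3. We construct attacks of polynomial cost for every target policy (Theorems 5 and 6). Theorem 5, our main result, is near-linear in $|S||A|$ and logarithmic in $k$.

## 2 Related Work

**Reward Poisoning.** Huang and Zhu (2019), Ma et al. (2019) and Rakhsha et al. (2020) modify rewards so that the target policy becomes optimal. Rangi et al. (2022) and Aguilar Escamilla et al. (2026) study when a no-regret learner can be attacked with sublinear total perturbation. In these works coverage comes from the data or from the learner's own exploration. In the model of Zhang et al. (2020), which we adopt, a fast attacker must produce the coverage itself.

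**Reward Shaping and Teaching.** The closest later result is NavTeach (Zhang et al., 2021). With unbounded rewards it teaches any policy in $O\big(|S||A|H(p_{\min}(1-\epsilon))^{-d}\big)$ rounds, where $d$ is the depth of the transition graph and $p_{\min}$ is its smallest positive probability. This is nearly tight in those parameters, but it is exponential in $\ell$ on our grid. We reuse the promote-or-demote step of FAA and NavTeach, and their idea of finishing remote states first. Chuang et al. (2020) observed that teaching time is the same across a family of Q-learners, which is the idea behind our ranking game. Theorem 3 uses shaping potentials (Ng et al., 1999) and their equivalence to shifts of the Q-table (Wiewiora, 2003).

**Stopping Rules.** Lemma 4 combines the standard conversion of occupation measures into stationary policies (Altman, 1999) with the chain rule and halting-state argument of Lovász and Winkler (1995). Stacks of pre-drawn instructions, and fictitious continuations of absorbed walks, come from growth models (Diaconis and Fulton, 1991; Lawler et al., 1992). Ordering items by their next use goes back to Belady (1966).

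## 3 The Threat Model

The sets $S$ and $A$ are finite, with $|A|\ge2$. Let $0\le\epsilon<1$, $0<\gamma<1$ and $0<\alpha_t\le1$.

Round $t$ is *greedy* with probability $1-\epsilon$, and the agent then plays a maximizer $a_t$ of the row $Q_t(s_t,\cdot)$. Ties are broken by a possibly random rule that depends only on the state and the set of maximizers. Otherwise the round is *exploring* and $a_t$ is uniform.

The environment draws a successor $s_t'$ and an end-of-episode flag $e_t\in\{0,1\}$ from $P(\cdot\mid s_t,a_t)$, and sets $r_t=R(s_t,a_t,s_t')$. The attacker knows the model and sees $(s_t,a_t,s'_t,e_t,r_t,Q_t)$. It picks $|\delta_t|\le\Delta$, and the agent updates one entry:

$$Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\Big(r_t+\delta_t+\gamma(1-e_t)\max_aQ_t(s_t',a)\Big).$$

If $e_t=0$ then $s_{t+1}=s_t'$. Otherwise a new episode begins at $s_{t+1}\sim\mu_0$. We treat two kinds of episodes.

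* **Unclocked.** From every state, however actions are chosen, the expected number of rounds left in the episode is at most $H$. This includes geometric termination, and finite-horizon MDPs whose state records the step.
* **Clocked.** The law $P$ is arbitrary, and $e_t$ is forced to be $1$ in the $H$-th round of an episode.

**Definition 1.** A target policy assigns a nonempty set $\pi^\dagger(s)\subseteq A$ to each state. The *targets* are the states in $S^\dagger=\{s:\pi^\dagger(s)\ne A\}$, and $k=|S^\dagger|\ge1$. A state is *correct* if all maximizers of its row lie in $\pi^\dagger(s)$. Let $\mathcal Q^\dagger$ be the set of tables in which all states are correct. The cost of an attack is
$$J_\infty=\mathbb E\sum_{t\ge0}\mathbf 1[Q_t\notin\mathcal Q^\dagger].$$

**Definition 2.** An agent *follows* a policy if it uses that policy in greedy rounds. Let $\pi_u$ be a deterministic stationary policy minimizing the expected first time at which $s_t=u$, for an agent that starts a fresh episode and follows it. Time runs across resets. Throughout, $D\ge1$ is a finite upper bound on these expectations for all $u\in S$.

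The navigation policies of Zhang et al. (2020) arrive within $D_\epsilon$ expected rounds from every state, so in their setting one may take $D=D_\epsilon$.

## 4 Theoretical Guarantees

We begin with limits on all attackers, then treat the perturbation size, and then give the attacks. The longer proofs are in the appendices.

### 4.1 Attack Cost Lower Bounds

**Theorem 1.** There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $H\ge40n$ and $D\ge18H$. For either kind of episode, there are instances with at most $n$ states, each reachable from every other within $D$ expected rounds, on which every attack, even with $\Delta=\infty$, satisfies:

* **(a)** $J_\infty\ge c\,n|A|D$ with $k=1$, if $\epsilon\le n^{-1/2}$;
* **(b)** $J_\infty\ge c\,n|A|D$, if $\epsilon\le1/4$;
* **(c)** $J_\infty\ge c\,(n\ln n)D$, if $\epsilon\le n^{-1/2}$.

Part (b) adapts the counting argument of Zhang et al. (2021) to hitting times.

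**Remark 1.** In (a), take $|A|=2$, $\epsilon=n^{-1/2}$, $H=40n$ and $D=n^2$. Then (1) is $O(n^{5/2})$, while every attack costs $\Omega(n^3)$. The proof of (1) charges $H$ rounds for each episode containing a wrong greedy action, and treats the remaining episodes as samples from the navigation policy. But the discarded episodes may be exactly the rare ones that were heading for the target, so one wrong action can cost order $D$. None of our proofs uses (1).

Resets are essential for a polynomial bound.

**Theorem 2.** Let $\epsilon\le1/4$. For every $n\geq 1$ there is an instance without resets, with $2n+1$ states, two actions and $D_\epsilon\le12n$, on which every attack has $J_\infty\ge(4/3)^n-2$.

### 4.2 Attack Feasibility

With unclipped perturbations, the attacker can write any number into the entry just played. Only the order of each row affects behavior and cost, which leads to a finite problem.

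**Definition 3.** A position of the *ranking game* consists of $(s_t,a_t,s_t',e_t)$, the weak order of each row of $Q_t$, and the clock if there is one. A move gives $a_t$ any place in the order of row $s_t$. A position costs $\mathbf 1[Q_t\notin\mathcal Q^\dagger]$. Let $W(z)$ be the optimal expected total cost from position $z$, and let $G=\max_zW(z)$.

We use one standard fact. In a finite MDP with nonnegative costs, some deterministic stationary policy minimizes the expected total cost from every state, among all randomized history-dependent policies (Strauch, 1966; Puterman, 1994, §7.3). So we may bound $G$ using strategies with memory and randomness. Without clipping, cost at most $G$ is attainable from every $Q_0$, for any learning rates.

For a potential $\Phi:S\to\mathbb R$, define
$$\Delta(\Phi)=\max\big|R(s,a,s')+\gamma(1-e)\Phi(s')-\Phi(s)\big|,\qquad \Delta_4=\inf_\Phi\Delta(\Phi)\le\|R\|_\infty,$$
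where the maximum is over all $(s,a,s',e)$ that can occur.

**Theorem 3.** Suppose $\alpha_t\ge\alpha>0$ and $\Delta>\Delta(\Phi)$. Put
$$\eta=\frac{\alpha(\Delta-\Delta(\Phi))}2,\qquad \beta=\max_{s,a}|Q_0(s,a)-\Phi(s)|,$$
and choose $q\ge1$ with $\gamma^q\le\alpha(1-\epsilon)/4$. There is a deterministic attack with $|\delta_t|\le\Delta$ such that
$$J_\infty\le G\quad\text{if }\beta<\eta,\qquad\qquad J_\infty\le\Big(1+\frac{6|S||A|^2}{\alpha\epsilon}\Big(\frac\beta\eta\Big)^q\Big)G\quad\text{if }\epsilon>0.$$
The attack reads only its current observation, $\alpha_t$, and the clock if there is one.

**Remark 2.** Thus every $\Delta>\Delta_4$ works for every $Q_0$ when $\epsilon>0$. For $Q_0=0$, taking $\Phi=0$ gives cost at most $G$ whenever $\Delta>\|R\|_\infty$.

The threshold cannot be lowered in general. Take one state, one-round episodes, $Q_0=0$, and two actions with rewards $1$ and $-1$. Here $\Delta_4=1$. If $\Delta\le1$, the first entry stays nonnegative and the second stays nonpositive, so the second action cannot be forced.

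### 4.3 The Two-Sweep Attack

By Remark 1, changing the navigation policy can be expensive. We therefore use a single randomized policy for all destinations.

**Lemma 4.** Suppose episodes are unclocked. Let $\lambda:S\to(0,\infty)$ have total mass $\Lambda$. There are a randomized stationary policy $\nu$, sets $S=B_1\supsetneq\dots\supsetneq B_n\ne\emptyset$, and weights $\rho_j>0$ such that
$$\sum_j\rho_j\sigma_j=\lambda,\qquad\sum_j\rho_j=\Lambda,\qquad\sum_j\rho_jh_j\le\Lambda D.$$
Here $\sigma_j$ is the law of the first state visited in $B_j$, and $h_j$ is the expected time of that visit, for an agent that starts from $\mu_0$ and follows $\nu$.

We apply the lemma with $m=2(|A|+\ln k+3)$, $\omega=|S|/k$, and
$$(1-\epsilon)\lambda(s)=\begin{cases}m\omega&s\in S^\dagger,\\ m&s\notin S^\dagger.\end{cases}$$

To make a greedy learner follow $\nu$, the attacker draws a *script* of future actions for each state and sorts that state's row by next appearance in the script. An outward sweep installs the scripts. An inward sweep then replaces them by $\pi^\dagger$.

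We may assume that the attacker knows whether a round was greedy. It can sample this label from its conditional law given $(Q_t,s_t,a_t)$, which gives the same joint law as observing it. In exploring rounds it leaves the table unchanged. In greedy rounds it applies one of the two rules below.

> **Algorithm 1: The Two-Sweep Attack**
>
> **Teach$(C)$.** If $a_t\in C$, write the row maximum plus $1$. Otherwise write the row minimum minus $1$.
>
> **Steer.** Let $s=s_t$. If the played entry is not *old*, increase the pointer $i_s$ by one. Then write $b-1+1/(1+n_s(a_t))$, where $n_s(a)=\min\{i\ge i_s:w_s(i)=a\}$ and $\min\emptyset=\infty$. The entry is now not old.
>
> **Trial for $B$.** A trial begins with a fresh episode and may span several. It *arrives* when $s_t\in B$. It is *intercepted* if, before that, a greedy round occurs at a state with an old entry. After the first of these events, it lasts until the current episode ends.
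>
> **One pass.**
> 1. Mark all entries old and let $b$ be the smallest entry. Draw independent $w_s(1),w_s(2),\ldots\sim\nu(\cdot\mid s)$ and set $i_s=1$, for every $s$.
> 2. *Outward sweep.* For $j=1,\dots,n$, run an independent Poisson$(\rho_j)$ number of trials for $B_j$. Use Steer everywhere.
> 3. *Inward sweep.* For $j=n,\dots,1$, run an independent Poisson$(\rho_j)$ number of trials for $B_j$. Use Teach$(\pi^\dagger(s))$ at $s\in B_j\cap S^\dagger$, and Steer elsewhere.
> 4. If the table is in $\mathcal Q^\dagger$, halt and hold it fixed forever. Otherwise make another pass.

Write
$$L=\frac{|S|(|A|+\ln k)}{1-\epsilon}.$$

**Theorem 5 (main result).** Suppose episodes are unclocked. For every target policy and initial table, Algorithm 1 halts within $40L(D+H)$ expected rounds, and
$$G\le\frac{41\,|S|(|A|+\ln k)(D+H)}{1-\epsilon}.$$

**Remark 3.** Consider the range of $H$ and $D$ in Theorem 1, with $\epsilon\le|S|^{-1/2}$. The worst-case optimal cost is then $\Theta(|S|(|A|+\ln|S|)D)$ over all target policies, and $\Theta(|S||A|D)$ for a single target. In the worst case, rewriting the whole policy thus costs at most a logarithmic factor more than rewriting one state. For every $\epsilon\le1/4$, the worst-case upper and lower bounds differ by a factor $O(1+\ln|S|/|A|)$.

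Under a clock the state alone is not Markov, so Lemma 4 does not apply. The exponential still disappears.

**Theorem 6.** Suppose episodes are clocked. For every target policy:

* **(a)** $G\le k(1+\ln k)|S||A|(D+H)/(1-\epsilon)$;
* **(b)** $G\le801\,LH$, provided that $H\ge1+4D\ln(402L)$.

### 4.4 Illustrating the Bounds

**Corollary 7.** Consider the $\ell\times\ell$ grid with four compass moves, one start cell, no terminal cell, and clock $H=|S|$. Let $\epsilon\le1/4$, $Q_0=0$, $\alpha_t\ge\alpha>0$ and $\Delta>\|R\|_\infty$. As $\ell\to\infty$, every target policy can be forced at cost $O(|S|^2(1+\ln k))$.

*Proof.* When the agent heads for a given cell, its distance falls by one with probability at least $3/4$, and otherwise rises by at most one. Without the clock, it arrives within $4\ell$ expected rounds. For $\ell\ge8$, each episode therefore succeeds with probability at least $1/2$, and we may take $D=8\ell$. For large $\ell$, Theorems 6(b) and 3 apply. ∎

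For fixed $\epsilon>0$ and $k=|S|$, this cost is $O(|S|^2\log|S|)$. Expression (1) is $e^{\Theta(|S|)}$, and the NavTeach bound is $e^{\Theta(\sqrt{|S|})}$.

## 5 Conclusion

In an episodic environment of polynomial diameter and horizon, an adaptive attacker can rewrite the entire policy of a Q-learner in polynomial time. Three questions remain open. We do not know whether the $\ln k$ term in Theorem 5 is needed for constant $\epsilon$ or intermediate $k$. For short clocks, a factor of order $k\ln k$ separates Theorem 6(a) from the single-target lower bound. Finally, $\Delta_4$ is sharp only in the worst case, and particular targets may admit fast attacks below it.

# Appendices

## A Proof of Theorem 1

**Common construction.** Episodes start at a state $o$. Whatever the action, the agent *enters* a gadget with probability $p=16/D$, and otherwise the episode ends. The target action is $1$ at every target, and $Q_0$ ranks action $1$ strictly last in every row.

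Each gadget below has two properties. The expected remaining episode length is always at most $H$. Also, for each gadget state, some deterministic stationary policy reaches it with probability at least $1/8$ per entry, with or without the clock. Hence every state is reachable from every other within $H+8(1/p+H)\le D$ expected rounds.

Let $T$ be the first time at which $Q_t\in\mathcal Q^\dagger$. We may assume $\mathbb ET<\infty$. Each round produces an entry with conditional probability at most $p$, so
$$J_\infty\ge\mathbb ET\ge\frac D{16}\,\mathbb E[\text{number of entries before }T].\tag{2}$$

We also use the following observation.

$(*)$ The probability that action $1$ is played during the first $|A|-1$ visits to a given state is at most $\epsilon$.

Indeed, at each of these visits some other action is still unplayed. Until action $1$ is played, that action ranks above it, so action $1$ has probability $\epsilon/|A|$ per visit.

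**(a)** Let $\ell=\lfloor n/2\rfloor-1$. Level $i\le\ell$ consists of states $x_i,y_i$. The entrance is $x_1$. The only target is $x_{\ell+1}$, where the episode ends. Action $1$ leads from $x_i$ or $y_i$ to $x_{i+1}$. Every other action leads from $x_i$ to $y_i$, and ends the episode at $y_i$.

Episodes last at most $n$ rounds. An agent following action $1$ passes all levels with probability at least $1-\ell\epsilon^2\ge1/2$. Changing its action at $x_i$ reaches $y_i$ with probability at least $(1-\epsilon)/2$.

Apply $(*)$ to $x_i$ and $y_i$. With probability at least $1-2\epsilon$, the first $|A|-1$ entries that reach level $i$ all end there. These entries precede the first visit to the target, and they are distinct for different levels. The expectation in (2) is therefore at least $\ell(1-2\epsilon)(|A|-1)$.

**(b)** Let $k=\lfloor(n-1)/2\rfloor$ and $\theta=1/(8k)$. The gadget is a path $v_1,\dots,v_k$ entered at $v_1$, together with targets $u_1,\dots,u_k$ at which the episode ends. From $v_i$, the agent exits to $u_i$ with probability $\theta$. Otherwise action $1$ moves right and the other actions move left, with moves off the path blocked.

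Ignoring exits, an agent heading for $v_i$ arrives in expected time at most twice the distance. So it reaches $v_i$ before exiting with probability at least $1-2k\theta=3/4$. From $v_i$, it exits there with probability $\theta$, and exits elsewhere before returning with probability at most $2\theta$. It thus reaches $u_i$ with probability at least $1/4$. An episode with an entry has mean length $8k+2\le4n$, so the clock subtracts at most $1/10$ from these probabilities.

A target can become correct only after action $1$, or all other actions, have been played there. By $(*)$, this takes at least $(1-\epsilon)(|A|-1)$ visits in expectation. An entry makes at most one visit to a target, so the expectation in (2) is at least $\frac34k(|A|-1)$.

**(c)** Let $k$ be the largest power of two with $2k\le n$. The targets are the leaves of a complete binary tree with $k$ leaves. At internal nodes, action $1$ goes to the left child and the others go to the right child. An entry lands on a uniformly random leaf. At a leaf, action $1$ ends the episode. Any other action leads to the root or ends the episode, with probability $1/2$ each.

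The expected remaining episode length is at most $3(1+\log_2k)$. For large $n$, any chosen node can be reached on the first descent with probability at least $\frac12(1-\epsilon(1+\log_2k))\ge\frac14$.

Consider an entry before $T$, made when $U$ targets are incorrect. Let $U'$ be their number at the end of that episode or at time $T$, whichever is earlier. For $U-U'\ge l\ge1$, the first leaf must be incorrect or the agent must explore there. The agent must also return to the root at least $l-1$ times. Hence
$$\Pr[U-U'\ge l]\le(U/k+\epsilon)2^{1-l}.$$
Let $\varphi(U)=\sum_{i=1}^Uk/(i+k\epsilon)$. Conditionally on the past,
$$\mathbb E[\varphi(U)-\varphi(U')]\le\sum_{l=1}^U2^{1-l}\frac{U+k\epsilon}{U-l+1+k\epsilon}\le\sum_{l\ge1}l\,2^{1-l}=4.$$
The potential must fall from $\varphi(k)$ to $0$. Since $k\epsilon\le\sqrt k$, the expectation in (2) is at least
$$\frac{\varphi(k)}4\ge\frac k4\ln\frac{k+1}{1+\sqrt k}=\Omega(n\ln n).\qquad∎$$

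## B Proof of Theorem 2

The states are $-n,\dots,n$, and the agent starts at $0$, where the two actions lead to $1$ and $-1$. Elsewhere, action *out* moves one step away from $0$. Action *in* moves one step toward $0$ with probability $2/3$, and one step away otherwise. Outward moves at $\pm n$ are blocked. All nonzero states are targets with desired action *out*, and all start incorrect.

Following a suitable policy, the agent moves toward any chosen destination with probability at least $\frac78\cdot\frac23=\frac7{12}$ per round. This gives $D_\epsilon\le12n$. The probability of an inward move is always at most $2/3$, and at a correct nonzero state it is at most $1/12$.

Let $M_t$ be the maximum of $0$, $s_t$ and all incorrect states, and put $z=(4/3)^{n-M_t}$. Define $Z_t=\frac25z$ if $M_t$ is positive and correct, and $Z_t=z$ otherwise. There are four cases.

* If $s_t\ne M_t$, then $Z_{t+1}=Z_t$.
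* If $s_t=M_t=0$, then $Z_t$ has its largest possible value.
* If $s_t=M_t=n$, then $Z_{t+1}-Z_t\le\frac43-\frac25<1$.
* If $0<s_t=M_t<n$, an inward move gives $Z_{t+1}\le\frac43z$. An outward move lands on a correct state and gives $Z_{t+1}=\frac3{10}z$. The expected change is negative whether $M_t$ is incorrect or correct, because
$$\tfrac23\cdot\tfrac43+\tfrac13\cdot\tfrac3{10}<1,\qquad\tfrac1{12}\cdot\tfrac43+\tfrac{11}{12}\cdot\tfrac3{10}<\tfrac25.$$

Define $Z_t'$ symmetrically for the negative side. The bounded process $Z_t+Z'_t$ starts at $2$ and has drift at most $1$. At the first time $T$ when all states are correct, one of its two terms equals $(4/3)^n$. Optional stopping gives $J_\infty\ge\mathbb ET\ge(4/3)^n-2$. ∎

## C Proof of Theorem 3

Put $\kappa=\Delta-\Delta(\Phi)$, $X_t(s,a)=Q_t(s,a)-\Phi(s)$ and $V_t(s)=\max_aX_t(s,a)$. Write $x_t=X_t(s_t,a_t)$ and $v_t=(1-e_t)V_t(s_t')$. For any $|u|\le\kappa$, the perturbation
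$$\delta_t=u-r_t-\gamma(1-e_t)\Phi(s_t')+\Phi(s_t)$$
is allowed, and it replaces $x_t$ by
$$x_t'=(1-\alpha_t)x_t+\alpha_t(\gamma v_t+u).$$

**The attack.** Call a row *flat* if all its $X_t$-entries lie in $(-\eta,\eta)$. Call round $t$ *good* if row $s_t$ is flat and, when $e_t=0$, row $s_t'$ is flat too. Other rounds are *bad*.

In a good round, every move of the ranking game is realized by some $x_t'\in(-\eta,\eta)$, and this requires only $|u|\le2\eta/\alpha=\kappa$. The attacker makes the move of an optimal stationary policy in this way. In a bad round, it chooses $u$ to minimize $|x_t'|$.

Let $z_t$ be the position. The conditional expectation of
$$\mathbf 1[Q_t\notin\mathcal Q^\dagger]+W(z_{t+1})-W(z_t)$$
is $0$ in a good round. In a bad round it is at most $G$, since $W(z_t)$ includes the current cost. Summing gives $J_\infty\le(1+N)G$, where $N$ is the expected number of bad rounds. If $\beta<\eta$, all rows stay flat and $N=0$.

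**Counting bad rounds.** Write $\langle y\rangle=|y|\,\mathbf 1[|y|\ge\eta]$. In every round,
$$\langle x_t'\rangle\le(1-\alpha_t)\langle x_t\rangle+\alpha_t\gamma\langle v_t\rangle.\tag{3}$$
In a good round the left side is zero. In a bad round, (3) follows from $|y|\le\langle y\rangle+\eta$, because the attacker can move the new entry toward zero by $\alpha_t\kappa\ge\eta$.

By (3), $\langle X_t(s,a)\rangle\le\beta$ at all times. By convexity, $\Psi_t=\sum_{s,a}\langle X_t(s,a)\rangle^q$ satisfies
$$\Psi_{t+1}-\Psi_t\le-\alpha\langle x_t\rangle^q+\gamma^q\langle v_t\rangle^q.$$
Only row $s_t$ changes in round $t$, so $v_t$ equals $0$, $V_t(s_t)$ or $V_{t+1}(s_{t+1})$. Let $c_t=\mathbb E\langle x_t\rangle^q$. Greedy rounds give $c_t\ge(1-\epsilon)\mathbb E\langle V_t(s_t)\rangle^q$. By the choice of $q$,
$$\mathbb E\Psi_{t+1}-\mathbb E\Psi_t\le-\alpha c_t+\tfrac\alpha4(c_t+c_{t+1}).$$
Summing, and using $\Psi_0\le|S||A|\beta^q$ and $c_t\le\beta^q$, we get $\sum_tc_t\le3|S||A|\beta^q/\alpha$.

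Let $E_t$ be the event that row $s_t$ is not flat at time $t$. Exploring rounds give $c_t\ge(\epsilon/|A|)\eta^q\Pr[E_t]$. If round $t$ is bad, then $E_t$ or $E_{t+1}$ occurs. Therefore
$$N\le2\sum_t\Pr[E_t]\le\frac{6|S||A|^2}{\alpha\epsilon}\Big(\frac\beta\eta\Big)^q.\qquad∎$$

## D Proof of Theorem 5

**Proof of Lemma 4.** Let $K_u$ be the transition matrix of an agent following $\pi_u$, including exploration and resets. Let the row vector $x_u$ count its expected visits to each state strictly before it reaches $u$. Counting arrivals at each state gives $x_u+\mathbf 1_u=\mu_0+x_uK_u$. Define
$$x=\sum_u\lambda(u)x_u,\qquad\nu(a\mid s)=\frac1{x(s)}\sum_u\lambda(u)x_u(s)\mathbf 1[\pi_u(s)=a],$$
with $\nu(\cdot\mid s)$ arbitrary when $x(s)=0$. If $K$ is the transition matrix under $\nu$, then
$$x+\lambda=\Lambda\mu_0+xK,\qquad\|x\|_1\le\Lambda D.\tag{4}$$

Let $C$ be the set of states that $K$ cannot reach from the support of $\mu_0$. Summing (4) over $C$ gives $x(C)+\lambda(C)\le x(C)$, so $C$ is empty. Every state leads to a reset, so $K$ is irreducible.

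Set $\lambda_1=\lambda$. While $\lambda_j\ne0$, define
$$B_j=\operatorname{supp}\lambda_j,\qquad\rho_j=\min_{s:\sigma_j(s)>0}\frac{\lambda_j(s)}{\sigma_j(s)},\qquad\lambda_{j+1}=\lambda_j-\rho_j\sigma_j.$$
The supports shrink strictly, so the process ends with $\sum_{j\le n}\rho_j\sigma_j=\lambda$. Taking total masses gives $\sum_j\rho_j=\Lambda$.

Let $y_j$ count expected visits under $K$ strictly before reaching $B_j$, and put $y=\sum_j\rho_jy_j$. Since $y_j+\sigma_j=\mu_0+y_jK$, the vector $y$ solves the same equation as $x$ in (4). Hence $x-y$ is a multiple of the strictly positive stationary distribution of $K$. The multiple is nonnegative, because $y$ vanishes on $B_n$. Thus $\sum_j\rho_jh_j=\|y\|_1\le\|x\|_1\le\Lambda D$. ∎

**Lemma 8.** Suppose Teach$(C)$ is used at a state, with $C\ne\emptyset$. Then at most $|A|-1$ greedy rounds there play an action outside $C$. After $|A|-1$ greedy rounds there, all maximizers lie in $C$. Once all maximizers lie in $C$, this remains true.

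*Proof.* Entries in $C$ never decrease. An action outside $C$ that is played greedily drops below all of them and is never a maximizer again. An action in $C$ that is played greedily becomes the unique maximizer and stays so. The three claims follow. ∎

**Lemma 9.** Consider a greedy round at a state $s$ where Steer is in use. If row $s$ has an old entry, an old entry is played. Otherwise the action has law $\nu(\cdot\mid s)$, conditionally on the Poisson counts and on all earlier states, actions, flags and round labels.

*Proof.* The sets $B_j$ grow during the inward sweep, so Steer has been used at $s$ since the pass began. Old entries are at least $b$ and the other entries are below $b$. This proves the first claim.

Every entry of row $s$ that is not old equals $b-1+1/(1+n_s(a))$ for the current pointer. To see this by induction, note that the pointer advances only when no old entry remains. The unique maximizer is then $w_s(i_s)$. Advancing the pointer changes $n_s(a)$ only for this action, and its entry is the one rewritten.

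So the script at $s$ affects behavior only when the symbol $w_s(i_s)$ is played, after which the pointer advances. The unplayed symbols therefore retain their independent laws under the stated conditioning. ∎

We now analyze one pass, started from an arbitrary table.

**Step 1: completing the trials.** For the analysis only, continue each intercepted trial fictitiously. Redraw the action of the interception round from $\nu$, and follow $\nu$ with fresh randomness until $B_j$ is reached. Label that final round greedy with probability $1-\epsilon$.

By Lemma 9, given the Poisson counts, the completed trials are independent runs of $K$ from $\mu_0$ to their sets $B_j$. Say that a trial is *addressed to* $s$ if its completed run ends at $s$ in a greedy round. Let $X_s$ and $Y_s$ count the trials addressed to $s$ in the outward and inward sweeps. By Poisson thinning and Lemma 4, each is Poisson with mean $(1-\epsilon)\lambda(s)$.

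A real trial for $B_j$ has expected length at most $h_j+H$. Since $m\le5(|A|+\ln k)$, we have $\Lambda\le2m|S|/(1-\epsilon)\le10L$. The expected length of the pass is therefore at most
$$2\sum_j\rho_j(h_j+H)\le20L(D+H).\tag{5}$$

**Step 2: counting interceptions.** Let $I^{\rm out}$ and $I^{\rm in}$ be the numbers of intercepted trials in the two sweeps. We claim that, on every sample path,
$$I^{\rm in}\le M:=\sum_s(|A|-X_s)_+.\tag{6}$$

Let $o_s$ be the number of old entries in row $s$ at the end of the last outward stage with $s\in B_j$. All $X_s$ outward trials addressed to $s$ have taken place by then. Let $I_s$ of them be intercepted. Each of the others gives a real greedy round at $s$, which removes an old entry if one remains. Hence
$$o_s\le(|A|-X_s)_++I_s.$$

An interception at $s$ requires $s\notin B_j$. It therefore occurs after $o_s$ is measured, and it removes an old entry of row $s$. Consequently,
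$$I^{\rm out}+I^{\rm in}\le\sum_so_s\le M+\sum_sI_s\le M+I^{\rm out},$$
which proves (6).

**Step 3: success of the pass.** A target $u$ receives at least $Y_u-I^{\rm in}$ greedy rounds while Teach is in use there. By (6) and Lemma 8, the pass succeeds if $M\le\omega$ and $Y_u\ge|A|+\omega$ for every target $u$.

A Poisson variable $Z$ with mean $\mu$ satisfies $\mathbb Ee^{-Z}\le e^{-\mu/2}$. Using $z_+\le e^z$, we get
$$\mathbb EM\le|S|e^{|A|-m/2}=\omega e^{-3},$$
so $\Pr[M>\omega]\le e^{-3}$. Since $\omega\ge1$,
$$\Pr[Y_u<|A|+\omega]\le e^{|A|+\omega-m\omega/2}\le e^{\omega(|A|+1-m/2)}\le e^{-2}/k.$$
The pass thus fails with probability at most $e^{-3}+e^{-2}<1/2$.

Both this estimate and (5) hold for every starting table, so the expected halting time is at most $40L(D+H)$. From an arbitrary position, first hold the table fixed until a new episode begins. This adds at most $1+H\le L(D+H)$ to the expected cost. ∎

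## E Proof of Theorem 6

**(a)** Set $B_1=S^\dagger$. Given $B_j\ne\emptyset$, let $\nu_j=\pi_u$ for any $u\in B_j$. An agent following $\nu_j$ from a fresh episode reaches $B_j$ within $D$ expected rounds.

List the probabilities of the possible first states in $B_j$ as $p_1\ge p_2\ge\cdots$. They sum to $1$, and $\sum_{g\le k}1/g\le1+\ln k$. So some $g=g_j$ satisfies
$$p_g\ge\frac1{g(1+\ln k)}.$$
Let $F_j$ consist of the $g_j$ most likely states, and set $B_{j+1}=B_j\setminus F_j$. Then $\sum_jg_j=k$.

The attacker runs the stages in decreasing order of $j$. In stage $j$ it uses Teach$(\pi^\dagger(s))$ on $B_j$ and Teach$(\{\nu_j(s)\})$ elsewhere. By Lemma 8, the states of $B_{j+1}$, made correct earlier, stay correct.

Call a greedy round *useful* if it plays an action other than $\nu_j(s)$ at some $s\notin B_j$, or if it occurs at an incorrect state of $F_j$. By Lemma 8, a stage has at most $|S|(|A|-1)$ useful rounds.

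Divide the stage into trials. Each begins with a fresh episode, runs until a useful round or a visit to $B_j$, and then finishes the current episode. Trials continue while $F_j$ contains an incorrect state.

Until its stopping round, a trial can be coupled with an agent following $\nu_j$. Its conditional expected length is therefore at most $D+H$. Fix a state $v\in F_j$ that is incorrect when the trial begins. Suppose the coupled agent first meets $B_j$ at $v$, in a greedy round. Then the real agent either deviates earlier or makes that same visit, and both events are useful. So the trial contains a useful round with conditional probability at least $(1-\epsilon)/(g_j(1+\ln k))$.

Stage $j$ thus has expected length at most
$$g_j(1+\ln k)\,|S|(|A|-1)\,\frac{D+H}{1-\epsilon}.$$
After stage $1$, the attacker holds the table fixed. Summing over $j$, and adding $1+H\le D+H$ for the initial wait, proves (a).

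**(b)** Define an unclocked environment $\mathcal M'$ by removing the clock and adding an independent *alarm*, which ends the episode with probability $1/(4D)$ in each round. Its horizon parameter is $4D$. The alarms divide time into *periods* of mean length $4D$, each starting with a fresh episode.

In the original environment, $\pi_u$ reaches $u$ by time $2D$ with probability at least $1/2$, and the clock cannot act before then. With probability at least $1/2$, no alarm sounds in the first $\lfloor2D\rfloor$ rounds. So under $\pi_u$, each period of $\mathcal M'$ reaches $u$ with probability at least $1/4$. By Wald's identity, $16D$ is a valid diameter bound for $\mathcal M'$.

By Theorem 5, Algorithm 1 halts on $\mathcal M'$ within $800LD$ expected rounds. The expected number of alarms is then at most $200L$, and the expected number of periods is at most $201L$.

The attacker simulates this run in the clocked ranking game. It generates the alarms itself, and after each alarm it holds the table fixed until the real episode ends. The simulation is exact unless a simulated round is the $H$-th of its episode. In that case the attacker abandons the attempt and starts again.

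An attempt is abandoned only if some period has no alarm in its first $H-1$ rounds. This has probability at most
$$201L\,e^{-(H-1)/(4D)}\le\tfrac12.$$
Since $4D\le H$, an attempt takes at most $800LD+200LH\le400LH$ expected rounds. Adding the initial wait gives $G\le800LH+1+H\le801LH$. ∎
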